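# Dense subdifferentiability of lower semicontinuous quasiconvex functions in every Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a proper lower semicontinuous quasiconvex function on an arbitrary real Banach space is locally supported, at a dense set of points of its domain, by concave quadratic polynomials with nuclear quadratic part. In particular, it has proximal and Fréchet subgradients at these points. We use this to remove the smooth renorming hypothesis from the mean value and density criteria for quasiconvexity of Daniilidis, Hadjisavvas and Martínez-Legaz. Let their operator $\partial^q$ be built from any subdifferential containing the derivatives of such supports. Then a proper lower semicontinuous function $f$ is quasiconvex exactly when $\partial^q f$ has the mean value property. If $f$ is also radially continuous, or has convex domain and sublevel sets with nonempty interior at all levels above its infimum, then quasiconvexity is equivalent to the density of the domain of $\partial^q f$ in that of $f$. An example in a Hilbert space shows that quadratic parts of finite rank do not suffice.

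**Key words.** Quasiconvex function, proximal subgradient, variational principle, mean value theorem, nuclear quadratic form

**AMS subject classification.** 26B25, 49J52, 46B20, 90C26

## 1 Introduction

A proper lower semicontinuous convex function on a Banach space has subgradients on a dense subset of its domain. This theorem of Brøndsted and Rockafellar [4] asks nothing of the space beyond completeness. For quasiconvex functions the situation has been less satisfactory. The subdifferentials of Greenberg and Pierskalla [11] and of Plastria [14] are unbounded sets and do not reduce to the usual subdifferential of a convex function. The subdifferential of Martínez-Legaz and Sach [12] consists of Fréchet subgradients, but the density of its domain requires additional hypotheses on the function.

Daniilidis, Hadjisavvas and Martínez-Legaz [8] proposed an operator $\partial^q$ obtained by intersecting an abstract subdifferential $\partial$ with the normal cone to the sublevel set. Their main result [8, Proposition 11 and Corollary 12] concerns lower semicontinuous functions $f$ satisfying a regularity condition, recalled below as (R). It states that quasiconvexity of $f$ is equivalent to each of three properties: the density of $\operatorname{dom}(\partial^q f)$ in $\operatorname{dom}(f)$, a mean value property of $\partial^q f$, and the equality $\partial^q f=\partial f$.

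Their subgradients come from the mean value theorem of Aussel, Corvellec and Lassonde [2]. The space is therefore required to have a $\partial$-smooth renorming, where $\partial$ is contained in the upper Dini subdifferential. For the Fréchet subdifferential this excludes $\ell^1$, $\ell^\infty$, $L^1(0,1)$ and $C[0,1]$.

For general lower semicontinuous functions some such restriction is necessary. The principle of Borwein and Preiss [3] yields supports as smooth as the norm, and that of Stegall [16] requires the Radon-Nikodým property. Fabian [10] obtained dense Fréchet subdifferentiability in Asplund spaces, and in every other Banach space it fails for some continuous concave function. Later work on quasiconvex functions has kept restrictions of this kind. Rabier [15] studies their differentiability in separable spaces. The Fréchet subgradient criteria of Bui, Khanh and Trinh [5] and the Fréchet subgradient formulas for normal cones of Caro, Correa and Hantoute [6] are set in Asplund spaces.

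We show that a lower semicontinuous quasiconvex function $f$ needs no restriction on the Banach space, and that it has supports of second order. For a dense set of points $x\in\operatorname{dom}(f)$ there are functionals $x^*$ and $u_j^*$, with $\sum_j\|u_j^*\|^2<\infty$, such that

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\sum_j\langle u_j^*,y-x\rangle^2\qquad\text{for all } y \text{ near } x .$$

These subgradients satisfy the mean value inequality (Theorem 11). When $f$ is bounded below, there is also a global statement of Brøndsted-Rockafellar type (Theorem 9).

The resulting characterization (Theorem 13) improves the mean value and density criteria of [8] in three respects. They hold in every Banach space. They hold for every $\partial$ containing the subgradients just described, which covers the proximal subdifferential and all the cases treated in [8]. Finally, the mean value criterion and the necessity of the density condition hold without (R). The sufficiency of the density condition fails if (R) is dropped, and the equality $\partial^q f=\partial f$ does not imply quasiconvexity in general spaces.

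Section 2 fixes the notation and recalls the two classical results used in the proofs. Section 3 contains the main theorems, followed by a comparison with other subdifferentials and by examples that delimit the results.

## 2 Notation and preliminaries

We work in a real Banach space $X\neq\{0\}$ with dual $X^*$. The closed ball with center $x$ and radius $\rho$ is $B_\rho(x)$, and segments are written $[x,y]$, $[x,y[$, and so on. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are always proper, and "lsc" stands for lower semicontinuous. For $a\in\mathbb R$ we put $S_a=S_a(f)=\{f\le a\}$ and $S_a^<=\{f<a\}$. The function $f$ is *quasiconvex* if every $S_a$ is convex; the sets $S_a^<$ are then convex too.

For $x\in\operatorname{dom}(f)$, let $N_f(x)$ be the set of all $x^*\in X^*$ such that $\langle x^*,y-x\rangle\le0$ for every $y\in S_{f(x)}$. Define $N_f^<(x)$ in the same way from $S^<_{f(x)}$. Thus $N_f(x)\subseteq N_f^<(x)$, and

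$$x^*\in N_f(x),\ \ \langle x^*,y-x\rangle>0\quad\Longrightarrow\quad f(y)>f(x).\tag{1}$$

We write $\partial^{FM}$ for the subdifferential of convex analysis. A functional $x^*$ belongs to the Fréchet subdifferential $\partial^Ff(x)$ if

$$f(x+v)\ge f(x)+\langle x^*,v\rangle-o(\|v\|)\qquad\text{as } v\to0 .$$

It belongs to the proximal subdifferential $\partial^Pf(x)$ if the error term can be taken to be $K\|v\|^2$ for some $K>0$. More generally, $\partial$ will denote a rule that assigns a set $\partial f(x)\subseteq X^*$ to each lsc function $f$ and each $x\in\operatorname{dom}(f)$.

**Definition 1** ([8, Definition 5]) *If $x\in\operatorname{dom}(f)$ and $N_f^<(x)\ne\{0\}$, put*

$$\partial^qf(x)=\partial f(x)\cap N_f(x).$$

*In all other cases put $\partial^qf(x)=\emptyset$.*

The regularity condition of [8] is the following.

**(R)** Either $f$ is radially continuous (continuous on every segment), or $\operatorname{dom}(f)$ is convex and $\operatorname{int}S_a\ne\emptyset$ for all $a>\inf f$.

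**Definition 2** *An operator $T:X\rightrightarrows X^*$ has the mean value property for $f$ if, whenever $f(x)<f(y)$, there are $z\in[x,y[$ and sequences $x_n\to z$, $x_n^*\in T(x_n)$ such that, for each $t>0$,*

$$\langle x_n^*,z+t(y-x)-x_n\rangle>0\qquad\text{for all sufficiently large } n .$$

This is the conclusion of [8, Theorem 4], with the quantifier on $n$ made explicit. The threshold for $n$ must be allowed to depend on $t$, as one sees from the indicator function of a disc and a tangent segment.

We shall use Ekeland's principle [9] and the sandwich form of the Hahn-Banach theorem.

**Theorem 3** *Let $\varphi$ be a proper lsc function, bounded below, on a complete metric space $(M,d)$. Let $\delta,\rho>0$ and $\varphi(p)\le\inf\varphi+\delta$. Then there is $p'\in M$ such that $d(p,p')\le\rho$, $\varphi(p')\le\varphi(p)$, and $p'$ minimizes $\varphi+(\delta/\rho)\,d(\cdot,p')$.*

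**Theorem 4** *Let $C\subseteq X$ be nonempty and convex, $k:C\to\mathbb R$ concave, and $h:X\to\mathbb R$ convex and $L$-Lipschitz. If $k\le h$ on $C$, then there is a continuous affine function $A$ with $k\le A$ on $C$ and $A\le h$ on $X$. Its linear part has norm at most $L$.*

## 3 The subdifferential $\partial^q$ in an arbitrary Banach space

By a *nuclear form* we mean a function

$$Q(v)=\sum_{j=1}^\infty\langle u_j^*,v\rangle^2,\qquad u_j^*\in X^*,\qquad \sum_j\|u_j^*\|^2<\infty .$$

Let $\nu(Q)$ be the infimum of $\sum_j\|u_j^*\|^2$ over all such representations. A nuclear form is convex and continuous, and

$$0\le Q(v)\le\nu(Q)\|v\|^2,\qquad Q(w+v)=Q(w)+\langle Q'(w),v\rangle+Q(v),\qquad\|Q'(w)\|\le2\nu(Q)\|w\|.\tag{2}$$

If $\sum_n\nu(Q_n)<\infty$, then $\sum_nQ_n$ is a nuclear form and $\nu(\sum_nQ_n)\le\sum_n\nu(Q_n)$.

**Definition 5** *For $x\in\operatorname{dom}(f)$, the set $\partial^\nu f(x)$ consists of those $x^*\in X^*$ for which there is a nuclear form $Q$ such that*

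$$f(y)\ge f(x)+\langle x^*,y-x\rangle-Q(y-x)\tag{3}$$

*for all $y$ in a neighborhood of $x$. Outside $\operatorname{dom}(f)$ it is empty.*

Clearly $\partial^{FM}f\subseteq\partial^\nu f\subseteq\partial^Pf\subseteq\partial^Ff$, and all four coincide when $f$ is convex. Our only assumption on the rule $\partial$ in Definition 1 will be

$$\partial^\nu f\subseteq\partial f\qquad\text{for every lsc function } f.\tag{4}$$

**Remark 6** Assumption (4) always holds in the setting of [8]. There $\partial$ agrees with $\partial^{FM}$ on convex functions and contains $0$ at local minima. It also satisfies $\partial(f+g)(x)\subseteq\partial f(x)+\partial g(x)$ when $g\in X^*$, and when $g=K|\cdot-x|^2$ for an equivalent $\partial$-smooth norm $|\cdot|$. If $x^*\in\partial^\nu f(x)$, then $f-x^*+K|\cdot-x|^2$ has a local minimum at $x$ for some $K>0$. Two applications of the sum rule give $0\in\partial f(x)-x^*$.

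Suppose that $f$ is quasiconvex, $x^*\in\partial^\nu f(x)$ and $f(y)\le f(x)$. For small $t>0$,

$$0\ge f(x+t(y-x))-f(x)\ge t\langle x^*,y-x\rangle-t^2Q(y-x),$$

so $\langle x^*,y-x\rangle\le0$. Hence $x^*\in N_f(x)\subseteq N_f^<(x)$, and (4) gives

$$\partial^\nu f(x)\setminus\{0\}\subseteq\partial^qf(x)\qquad\text{for lsc quasiconvex } f.\tag{5}$$

The next proposition is the main step. As in the proof of the Borwein-Preiss principle [3], we add a series of quadratic terms centered at a convergent sequence of points. Here these terms are constructed from the sublevel sets of $f$ instead of the norm. On each sublevel set, Theorem 4 replaces Ekeland's perturbation by a single linear functional. A quadratic penalty on the value of $f$ reduces the number of relevant levels enough for the squares of all these functionals to be summable.

**Proposition 7** *Let $0<\eta\le1/2$ and $\delta=(2^{-18}\eta)^7$. Let $f$ be lsc and quasiconvex, let $g:X\to\mathbb R$ be convex and continuous, and suppose that*

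$$f(x_0)+g(x_0)\le\inf(f+g)+\delta .$$

*Then there are $x\in\operatorname{dom}(f)$, $a\in\mathbb R$, $v^*\in X^*$ and a nuclear form $Q$ such that each of the numbers*

$$\|x-x_0\|,\qquad|f(x)-f(x_0)|,\qquad|a-1|,\qquad\|v^*\|,\qquad\nu(Q)$$

*is at most $\eta$, and such that for all $y\in\operatorname{dom}(f)$*

$$a\big(f(y)-f(x)\big)+\eta\big(f(y)-f(x)\big)^2+g(y)-g(x)+\langle v^*,y-x\rangle+Q(y-x)\ge0.\tag{6}$$

**Proof** The epigraph $E=\{(y,s)\in X\times\mathbb R:f(y)\le s\}$ is complete for the distance given by the norm $\|y\|+|s|$. Put

$$r=2^{-18}\eta,\qquad r_n=2^{-n}r,\qquad\delta_n=r_n^7,\qquad t_0=f(x_0),\qquad\Phi_0(y,s)=s+g(y).$$

For $n\ge1$ we shall construct points $(x_n,t_n)\in E$ and nuclear forms $Q_n$ with

$$\|x_n-x_{n-1}\|+|t_n-t_{n-1}|\le r_n,\qquad\nu(Q_n)\le2^{18}r_n,\tag{7}$$

such that the functions

$$\Phi_n(y,s)=\Phi_{n-1}(y,s)+2^7r_n(s-t_n)^2+Q_n(y-x_n)$$

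satisfy

$$\Phi_n(x_n,t_n)\le\inf_E\Phi_n+\delta_n.\tag{8}$$

For $n=0$, (8) is the hypothesis. Let $n\ge1$ and suppose that the construction has been carried out up to $n-1$.

*Step 1: choice of $(x_n,t_n)$.* Put $\varepsilon_n=\delta_{n-1}/r_n=2^7r_n^6$. Theorem 3 gives $(x_n,t_n)\in E$ satisfying the first inequality in (7), such that the number $m=\Phi_{n-1}(x_n,t_n)$ satisfies

$$m\le\inf_E\Phi_{n-1}+\delta_{n-1}\tag{9}$$

and

$$\Phi_{n-1}(y,s)+\varepsilon_n\big(\|y-x_n\|+|s-t_n|\big)\ge m\qquad\text{for all }(y,s)\in E.\tag{10}$$

*Step 2: choice of $Q_n$.* Divide $I=[t_n-r_n^3,\,t_n+r_n^3]$ into $N=\lceil8r_n^{-4}\rceil\le9r_n^{-4}$ equal intervals, with right endpoints $\sigma_1,\dots,\sigma_N$. Each interval has length at most $\delta_n/4$. Moreover $\varepsilon_n|\sigma_j-t_n|\le2^7r_n^9\le\delta_n/4$. Since $S_{\sigma_j}\times\{\sigma_j\}\subseteq E$, (10) yields

$$m-\delta_n/4-\Phi_{n-1}(y,\sigma_j)\le\varepsilon_n\|y-x_n\|\qquad\text{for all } y\in S_{\sigma_j}.$$

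The left side is concave in $y$, and $S_{\sigma_j}$ is convex. Theorem 4 inserts an affine function between the two sides, and its value at $x_n$ is nonpositive. Its linear part $u_j^*$ therefore satisfies $\|u_j^*\|\le\varepsilon_n$ and

$$\Phi_{n-1}(y,\sigma_j)+\langle u_j^*,y-x_n\rangle\ge m-\delta_n/4\qquad\text{for all } y\in S_{\sigma_j}.\tag{11}$$

If $S_{\sigma_j}$ is empty we take $u_j^*=0$. Define

$$Q_n(v)=\frac1{\delta_n}\sum_{j=1}^N\langle u_j^*,v\rangle^2 .$$

Then $\nu(Q_n)\le N\varepsilon_n^2/\delta_n\le9\cdot2^{14}r_n\le2^{18}r_n$, which completes (7).

*Step 3: proof of (8).* As $\Phi_n(x_n,t_n)=m$, we must show that $\Phi_n(y,s)\ge m-\delta_n$ for all $(y,s)\in E$. If $s\notin I$, then $2^7r_n(s-t_n)^2\ge2^7r_n^7=\delta_{n-1}$, so $\Phi_n(y,s)\ge m$ by (9).

Let $s\in I$, and choose $j$ with $0\le\sigma_j-s\le\delta_n/4$. Then $y\in S_{\sigma_j}$. For $\tau\in I$ and $k<n$, (7) gives $|\tau-t_k|\le2r$. Hence the derivative of $\Phi_{n-1}(y,\cdot)$ at $\tau$ is

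$$1+2^8\sum_{k=1}^{n-1}r_k(\tau-t_k)\le1+2^9r^2\le2 .$$

It follows that $\Phi_{n-1}(y,s)\ge\Phi_{n-1}(y,\sigma_j)-\delta_n/2$. Also, since $b^2/\delta_n\ge b-\delta_n/4$ for every real $b$,

$$Q_n(y-x_n)\ge\langle u_j^*,y-x_n\rangle-\delta_n/4 .$$

Adding these two estimates and using (11), we get $\Phi_n(y,s)\ge m-\delta_n$.

*Step 4: passage to the limit.* By (7), $(x_n,t_n)$ converges to some $(x,t)\in E$, and $\|x-x_n\|+|t-t_n|\le r$ for all $n\ge0$. The functions $\Phi_n$ converge, uniformly on bounded sets, to a continuous function $\Phi$. By (8), $(x,t)$ minimizes $\Phi$ on $E$. Expanding each quadratic term around $(x,t)$, we obtain for all $(y,s)\in E$

$$a(s-t)+2^7r(s-t)^2+g(y)-g(x)+\langle v^*,y-x\rangle+Q(y-x)\ge0,\tag{12}$$

where

$$a=1+2^8\sum_{n\ge1}r_n(t-t_n),\qquad v^*=\sum_{n\ge1}Q_n'(x-x_n),\qquad Q=\sum_{n\ge1}Q_n .$$

By (2) and (7), $|a-1|\le2^8r^2\le\eta$, $\nu(Q)\le2^{18}r=\eta$ and $\|v^*\|\le2r\eta\le\eta$.

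If $f(x)<t$, then (12) fails for $y=x$ and $s$ slightly smaller than $t$, because $a>0$. Hence $t=f(x)$. Taking $s=f(y)$ in (12) and using $2^7r\le\eta$, we obtain (6). $\square$

The term $(f(y)-f(x))^2$ can be absorbed into the quadratic form.

**Lemma 8** *Let $f$ be lsc, $x\in\operatorname{dom}(f)$, $x^*\in X^*$ and $\kappa>0$, and let $Q$ be a nuclear form. Suppose that for all $y\in\operatorname{dom}(f)$*

$$f(y)-f(x)+\kappa\big(f(y)-f(x)\big)^2\ge\langle x^*,y-x\rangle-Q(y-x).$$

*Then, for every $y$ with $f(y)\ge f(x)-1/(4\kappa)$,*

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-2\kappa\langle x^*,y-x\rangle^2-2Q(y-x).$$

*In particular, $x^*\in\partial^\nu f(x)$.*

**Proof** We may assume that $f(y)$ is finite. Put $d=f(y)-f(x)$, $b=\langle x^*,y-x\rangle$ and $e=b-d$. We have to show that $e\le2\kappa b^2+2Q(y-x)$, so we may assume $e>0$. As $\kappa d\ge-1/4$,

$$\kappa b^2=\kappa(d+e)^2\ge\kappa d^2+2\kappa de\ge\kappa d^2-e/2 .$$

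The hypothesis now gives $e\le\kappa d^2+Q(y-x)\le\kappa b^2+e/2+Q(y-x)$, as required. The last assertion follows because $\{f>f(x)-1/(4\kappa)\}$ is a neighborhood of $x$. $\square$

A first consequence is a quasiconvex counterpart of the Brøndsted-Rockafellar theorem.

**Theorem 9** *There is an absolute constant $C$ with the following property. Let $f$ be lsc, quasiconvex and bounded below on a Banach space $X$. Let $\varepsilon,\lambda>0$ and $f(x_0)\le\inf f+\varepsilon$. Then there are $x\in\operatorname{dom}(f)$, $x^*\in X^*$ and a nuclear form $Q$ with*

$$\|x-x_0\|\le\lambda,\qquad f(x)\le\inf f+C\varepsilon,\qquad\|x^*\|\le C\varepsilon/\lambda,\qquad\nu(Q)\le C\varepsilon/\lambda^2,$$

*such that (3) holds for all $y\in X$.*

**Proof** Take $\eta=1/4$, let $\delta$ be as in Proposition 7, and put $C=1/\delta$. Replacing $f$ by $y\mapsto(\delta/\varepsilon)f(x_0+\lambda y)$, we may assume that $x_0=0$, $\lambda=1$ and $\varepsilon=\delta$.

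Apply Proposition 7 with $g=0$, and call the resulting form $Q_0$. Dividing (6) by $a\ge3/4$ gives the hypothesis of Lemma 8 with $\kappa=1/3$, $x^*=-v^*/a$ and the form $Q_0/a$. For every $y$ we have

$$f(y)-f(x)\ge-\eta-\delta\ge-3/4=-1/(4\kappa).$$

In particular $f(x)\le\inf f+1$. By Lemma 8, (3) holds on all of $X$ with $Q=\frac23\langle x^*,\cdot\rangle^2+2Q_0/a$. Finally, $\|x\|\le1/4$, $\|x^*\|\le1/3$ and $\nu(Q)\le2/27+2/3\le1$. $\square$

To reach the mean value theorem we need an approximate optimality condition for the sum of $f$ and a nonsmooth convex function.

**Proposition 10** *Let $f$ be lsc and quasiconvex, and let $h:X\to\mathbb R$ be convex and $L$-Lipschitz. Suppose that $f+h$ has a local minimum at $z\in\operatorname{dom}(f)$. Then for every $\varepsilon>0$ there are $x\in\operatorname{dom}(f)$, $x^*\in\partial^\nu f(x)$ and $w^*\in X^*$ such that*

$$\|x-z\|\le\varepsilon,\qquad|f(x)-f(z)|\le\varepsilon,\qquad\|w^*\|\le L,\qquad\|x^*+w^*\|\le\varepsilon,$$

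*and*

$$\langle w^*,y-z\rangle\le h(y)-h(z)+\varepsilon\qquad\text{for all } y\in X.\tag{13}$$

**Proof** We may assume that $z=0$ and $f(0)=h(0)=0$. Choose $\rho>0$ with $f+h\ge0$ on $B=B_\rho(0)$. Let $f_B$ equal $f$ on $B$ and $+\infty$ elsewhere. This function is lsc and quasiconvex, and $f_B\ge-L\rho$. Fix $0<\eta<\min\{1/2,\rho\}$ with $2\eta(L+1)\le\varepsilon$, and let $\delta\le\eta$ be as in Proposition 7.

Choose a finite set $\Sigma\subseteq\mathbb R$ that meets $[s,s+\delta/2]$ for every $s\in[-L\rho,L\rho]$. For $\sigma\in\Sigma$ we have $h\ge-\sigma$ on the convex set $S_\sigma(f_B)$. Whenever this set is nonempty, Theorem 4 gives an affine minorant of $h$ that is at least $-\sigma$ on it. Theorem 4 with $C=\{0\}$ gives one more affine minorant, which vanishes at $0$ and is therefore at least $-L\rho$ on $B$.

List all these minorants as $A_1,\dots,A_N$, with linear parts $a_i^*$ of norm at most $L$, and put $M=\max_iA_i$. Then

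$$M\le h,\qquad M(0)=0,\qquad f_B+M\ge-\delta/2 .$$

To check the last inequality at $y\in B$, use a level $\sigma\in\Sigma\cap[f(y),f(y)+\delta/2]$ if $f(y)\le L\rho$, and the additional minorant otherwise.

We now apply the standard exponential smoothing of a maximum. Choose $\beta>0$ with $\beta^{-1}\log N\le\delta/2$, and set

$$g(y)=\frac1\beta\log\Big(\frac1N\sum_{i=1}^Ne^{\beta A_i(y)}\Big).$$

Then $M-\delta/2\le g\le M$. With $p_i=e^{\beta A_i(y)}/\sum_ke^{\beta A_k(y)}$ we have

$$g'(y)=\sum_ip_ia_i^*,\qquad g''(y)(v,v)=\beta\Big(\sum_ip_i\langle a_i^*,v\rangle^2-\Big(\sum_ip_i\langle a_i^*,v\rangle\Big)^2\Big).$$

So $g$ is convex and $L$-Lipschitz. By Taylor's formula, the nuclear form $Q_0=\frac\beta2\sum_i\langle a_i^*,\cdot\rangle^2$ satisfies

$$g(y)-g(x)\le\langle g'(x),y-x\rangle+Q_0(y-x)\qquad\text{for all } x,y\in X.\tag{14}$$

Since $f_B+g\ge-\delta$ and $(f_B+g)(0)\le0$, Proposition 7 applies to $f_B$ and $g$ at $x_0=0$. Let $x,a,v^*,Q$ be as in its conclusion, and put

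$$w^*=g'(x),\qquad x^*=-(w^*+v^*)/a .$$

By (6) and (14), the hypothesis of Lemma 8 holds for $f_B$ with $\kappa=\eta/a$ and the form $(Q+Q_0)/a$. As $x\in\operatorname{int}B$, we conclude that $x^*\in\partial^\nu f(x)$.

We have $\|x\|\le\eta\le\varepsilon$, $|f(x)|\le\eta\le\varepsilon$, $\|w^*\|\le L$ and

$$\|x^*+w^*\|=\|(a-1)w^*-v^*\|/a\le2\eta(L+1)\le\varepsilon .$$

Finally, $g(0)\ge-\delta/2$, so for all $y$

$$h(y)\ge g(y)\ge g(x)+\langle w^*,y-x\rangle\ge g(0)-2L\eta+\langle w^*,y\rangle\ge\langle w^*,y\rangle-\varepsilon .$$

This is (13). $\square$

The passage from Proposition 10 to a mean value inequality follows the known penalization argument; see Zagrodny [18], Thibault [17] and [2].

**Theorem 11** *Let $f$ be lsc and quasiconvex on a Banach space $X$. Let $x\in\operatorname{dom}(f)$, $y\ne x$, and $r\in\mathbb R$ with $r\le f(y)$. Then there are a point $z\in[x,y[$ with $f(z)\le\max\{f(x),r\}$ and sequences $x_n\to z$, $x_n^*\in\partial^\nu f(x_n)$ such that $f(x_n)\to f(z)$ and*

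$$\liminf_n\langle x_n^*,z-x_n\rangle\ge0,\qquad\liminf_n\langle x_n^*,y-x\rangle\ge r-f(x).\tag{15}$$

**Proof** Choose $e^*\in X^*$ with $\langle e^*,y-x\rangle=r-f(x)$, and put $\varphi=f-e^*$. Since $\varphi(x)\le\varphi(y)$, the minimum of $\varphi$ on $[x,y]$ is attained at some $z\ne y$. We have

$$f(z)\le f(x)+\langle e^*,z-x\rangle\le\max\{f(x),r\}.$$

Let $D$ be the distance function to $[x,y]$. By lower semicontinuity and compactness of the segment, for each $\gamma>0$ there is $\rho(\gamma)>0$ such that $\varphi>\varphi(z)-\gamma$ on $\{D\le\rho(\gamma)\}$. Put $U=\{D\le\rho(1)\}$. If $n\rho(\gamma)\ge1$, then $\varphi+nD\ge\varphi(z)-\gamma$ on $U$. Hence there are positive numbers $\gamma_n\to0$ with

$$\varphi(z)\le\inf_U(\varphi+nD)+\gamma_n^2 .$$

Theorem 3 gives $z_n\in U$ with $\|z_n-z\|\le\gamma_n$ and $\varphi(z_n)\le\varphi(z)$, which minimizes $f+h_n$ on $U$, where

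$$h_n=-e^*+nD+\gamma_n\|\cdot-z_n\| .$$

Lower semicontinuity gives $f(z_n)\to f(z)$. The function $h_n$ is convex and Lipschitz with constant $L_n=\|e^*\|+n+\gamma_n$. For large $n$ we have $z_n\in\operatorname{int}U$, so Proposition 10 applies at $z_n$ with $\varepsilon=n^{-2}$. Let $x_n,x_n^*,w_n^*$ be the resulting elements. Then $x_n\to z$ and $f(x_n)\to f(z)$.

Since $D(z)=0$, (13) gives $\langle w_n^*,z-z_n\rangle\le(\|e^*\|+\gamma_n)\gamma_n+n^{-2}$. Moreover,

$$\langle x_n^*,z-x_n\rangle\ge-\langle w_n^*,z-z_n\rangle-L_nn^{-2}-n^{-2}\|z-x_n\| .$$

The first inequality in (15) follows.

Write $z=x+\tau(y-x)$, and put $\theta=(1-\tau)/2>0$. Let $c_n$ be a point of $[x,y]$ nearest to $z_n$. Then $c_n\to z$, so $c_n+\theta(y-x)\in[x,y]$ for large $n$. For such $n$ we have $D(z_n+\theta(y-x))\le D(z_n)$. Applying (13) at the point $z_n+\theta(y-x)$, we get

$$\langle w_n^*,y-x\rangle\le-(r-f(x))+\gamma_n\|y-x\|+n^{-2}/\theta .$$

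As $\|x_n^*+w_n^*\|\to0$, the second inequality in (15) follows. $\square$

The next lemma is [8, Proposition 11(i)]. We include a proof to make clear that it does not depend on the renorming hypothesis in force in that paper.

**Lemma 12** *Let $f$ be lsc and satisfy (R). If $\{x\in\operatorname{dom}(f):N_f^<(x)\ne\{0\}\}$ is dense in $\operatorname{dom}(f)$, then $f$ is quasiconvex.*

**Proof** It is enough to show that $S_a$ is convex for every real $a>\inf f$. Such a set has nonempty interior. In the radially continuous case this follows from Baire's theorem, since $S_a-p$ is closed and absorbing whenever $f(p)<a$.

Suppose that $x\in\operatorname{co}S_a\setminus S_a$, and take $y\in\operatorname{int}S_a$. There is $z\in\,]x,y[$ with $a<f(z)<+\infty$. If $f$ is radially continuous, this is the intermediate value theorem. If $\operatorname{dom}(f)$ is convex, any $z\in\,]x,y[$ close enough to $x$ will do.

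The open set $\operatorname{int}(\operatorname{co}S_a)\setminus S_a$ contains $z$. It therefore contains a point $c\in\operatorname{dom}(f)$ with a nonzero $c^*\in N_f^<(c)$. Since $S_a\subseteq S_{f(c)}^<$, we have $\langle c^*,\cdot-c\rangle\le0$ on $\operatorname{co}S_a$, which is a neighborhood of $c$. This forces $c^*=0$, a contradiction. $\square$

We can now prove the main result.

**Theorem 13** *Let $X$ be any Banach space, let $\partial$ satisfy (4), and let $f$ be lsc. Consider the following statements.*

*(i) $f$ is quasiconvex.*

*(ii) $\partial^qf$ has the mean value property for $f$.*

*(iii) Every $x_0\in\operatorname{dom}(f)$ is the limit of a sequence $x_n\in\operatorname{dom}(\partial^qf)$ with $f(x_n)\to f(x_0)$.*

*(iv) $\operatorname{dom}(\partial^qf)$ is dense in $\operatorname{dom}(f)$.*

*Then (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). If $f$ satisfies (R), all four statements are equivalent.*

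**Proof** (i) $\Rightarrow$ (ii). Let $f(x)<f(y)$, and apply Theorem 11 with a real $r$ such that $f(x)<r\le f(y)$. By (15), $x_n^*\ne0$ for large $n$, and then $x_n^*\in\partial^qf(x_n)$ by (5). For every $t>0$, (15) also gives

$$\liminf_n\langle x_n^*,z+t(y-x)-x_n\rangle\ge t(r-f(x))>0 .$$

(ii) $\Rightarrow$ (i). We apply the mean value property twice, in the manner of [1]. Suppose that $y\in\,]u,v[$ and $f(y)>\max\{f(u),f(v)\}$. The property for the pair $(u,y)$ gives $z\in[u,y[$, $x_n\to z$ and $x_n^*\in N_f(x_n)$. As $v=z+t(y-u)$ for some $t>0$, we have $\langle x_n^*,v-x_n\rangle>0$ for large $n$.

Write $y=(1-\theta)z+\theta v$ with $0<\theta<1$. By lower semicontinuity we can fix such an $n$ for which the point $y'=(1-\theta)x_n+\theta v$ satisfies $f(y')>f(v)$. Put $p=x_n$. The open half-space

$$H=\{w\in X:\langle x_n^*,w-p\rangle>0\}$$

contains $]p,v]$, and $f>f(p)$ on $H$ by (1).

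The property for the pair $(v,y')$ gives $z'\in[v,y'[\,\subseteq H$, $y_m\to z'$ and $y_m^*\in N_f(y_m)$. We have $p=z'+t'(y'-v)$ for some $t'>0$. Hence, for large $m$, both $y_m\in H$ and $\langle y_m^*,p-y_m\rangle>0$. The first relation gives $f(y_m)>f(p)$ and the second gives $f(p)>f(y_m)$, a contradiction.

(i) $\Rightarrow$ (iii). Let $x_0\in\operatorname{dom}(f)$ and $\varepsilon>0$. Choose an open ball $V$ centered at $x_0$, of radius at most $\varepsilon$, on which $f>f(x_0)-\varepsilon$. It suffices to find a point of $V\cap\operatorname{dom}(\partial^qf)$ at which $f<f(x_0)+\varepsilon$.

*Case 1:* $f$ is constant on $V$. Then $0\in\partial^\nu f(x_0)\cap N_f(x_0)$. The convex set $S_{f(x_0)}^<$ is either empty or can be separated from $V$, so $N_f^<(x_0)\ne\{0\}$. Thus $0\in\partial^qf(x_0)$.

*Case 2:* $f$ is not constant on $V$. Then there are $p,q\in V$, one of which is $x_0$, with $f(p)<f(q)$. In particular $f(p)\le f(x_0)$. Apply Theorem 11 to $p$ and $q$, with $f(p)<r<\min\{f(q),f(p)+\varepsilon\}$. The resulting point $z$ lies in $V$, and $f(z)\le r<f(x_0)+\varepsilon$. For large $n$ we therefore have $x_n\in V$, $f(x_n)<f(x_0)+\varepsilon$ and $x_n^*\ne0$. By (5), $x_n\in\operatorname{dom}(\partial^qf)$.

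The implication (iii) $\Rightarrow$ (iv) is immediate. Under (R), (iv) $\Rightarrow$ (i) follows from Definition 1 and Lemma 12. $\square$

Taking $\partial=\partial^\nu$ gives the following.

**Corollary 14** *Let $f$ be lsc and quasiconvex on a Banach space. Then the points $(x,f(x))$ with $\partial^\nu f(x)\ne\emptyset$ are dense in the graph of $f$. In particular, $f$ has proximal subgradients, and hence Fréchet subgradients, on a dense subset of $\operatorname{dom}(f)$.*

### 3.1 Comparison with larger and smaller subdifferentials

For locally Lipschitz quasiconvex functions, $\partial^\nu f$ determines the Clarke subdifferential $\partial^of$. For general locally Lipschitz functions, formulas of this type are known in smooth spaces [3] and in Asplund spaces [13].

**Proposition 15** *Let $f:X\to\mathbb R$ be locally Lipschitz and quasiconvex. Then for every $x\in X$*

$$\partial^of(x)=\bigcap_{\rho>0}\overline{\operatorname{co}}^{\,w^*}\Big(\bigcup_{x'\in B_\rho(x)}\partial^\nu f(x')\Big).$$

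**Proof** Recall from [7] that $\partial^of(x)=\{x^*:\langle x^*,\cdot\rangle\le f^o(x;\cdot)\}$, where

$$f^o(x;d)=\limsup_{y\to x,\ t\searrow0}\frac{f(y+td)-f(y)}t$$

is upper semicontinuous in $x$. Let $C_\rho$ be the $w^*$-closed convex hull in the statement. It is nonempty by Corollary 14; let $s_\rho$ be its support function. Fix $d\ne0$.

If $x^*\in\partial^\nu f(x')$, then $\langle x^*,d\rangle\le f^o(x';d)$. Hence $\inf_\rho s_\rho(d)\le f^o(x;d)$, which gives $\bigcap_\rho C_\rho\subseteq\partial^of(x)$.

Conversely, suppose that $t>0$ and $[y,y+td]\subseteq\operatorname{int}B_\rho(x)$. Theorem 11 with $r=f(y+td)$ gives $f(y+td)-f(y)\le t\,s_\rho(d)$. Thus $f^o(x;d)\le s_\rho(d)$, and $\partial^of(x)\subseteq C_\rho$ by separation. $\square$

In the opposite direction, one could try to make $\partial^\nu$ smaller by allowing only finite sums of squares in (3). Corollary 14 would then be false, even in a separable Hilbert space.

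**Example** Let $X=H^1(0,1)$, regarded as a space of continuous functions on $[0,1]$. The set $U=\{y\in X:2\le y\le4\}$ is closed and convex, and has nonempty interior. For $y\in U$, let $f(y)\in[1/4,1/2]$ be determined by

$$\int_0^{f(y)}y(\tau)\,d\tau=1,$$

and put $f=+\infty$ outside $U$. For $0\le a\le1$ we have $S_a=\{y\in U:\int_0^ay\ge1\}$, so $f$ is lsc and quasiconvex. We claim that at no point $x\in\operatorname{int}U$ does (3) hold locally with a finite sum $Q=\sum_{j=1}^m\langle u_j^*,\cdot\rangle^2$.

Suppose that it holds on $B_{2\rho}(x)\subseteq U$. Put $t=f(x)$, and let $W$ be the closed subspace of finite codimension defined by

$$v(t)=0,\qquad\int_0^tv=0,\qquad\langle x^*,v\rangle=0,\qquad\langle u_j^*,v\rangle=0\quad(1\le j\le m).$$

For $v\in W$ with $\|v\|\le\rho$ and for small real $h$, put

$$c=-\frac1{t+h}\int_t^{t+h}(x+v).$$

Then $c=O(|h|)$ uniformly in $v$. Hence, for small $|h|$, the function $y=x+v+c\mathbf 1$ lies in $B_{2\rho}(x)$, and $f(y)=t+h$ by the choice of $c$. Inequality (3) becomes $h\ge c\langle x^*,\mathbf 1\rangle-c^2Q(\mathbf 1)$. With $\alpha=-\langle x^*,\mathbf 1\rangle/t$ it follows that

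$$h\ge\alpha\int_t^{t+h}(x+v)-Kh^2,\tag{16}$$

where $K$ does not depend on $h$ or $v$. Taking $v=0$ and letting $h\to0$ from both sides gives $\alpha x(t)=1$.

For small $h>0$ define $\ell_h\in X^*$ by

$$\ell_h(v)=h^{-3/2}\int_t^{t+h}\big(v(\tau)-v(t)\big)\,d\tau .$$

By the Cauchy-Schwarz inequality, $|\ell_h(v)|\le\|v'\|_{L^2(t,t+h)}$. So $\ell_h\to0$ pointwise on $X$ as $h\searrow0$. Inequality (16) now reads

$$\ell_h(v)\le-\ell_h(x)+Kx(t)h^{1/2}\qquad\text{for all } v\in W \text{ with } \|v\|\le\rho .$$

Hence $\ell_h\to0$ in norm on $W$. By pointwise convergence, the same is true on a finite-dimensional complement of $W$. Therefore $\|\ell_h\|\to0$.

However, the functions $v_h(\tau)=h^{-1/2}\min\{(\tau-t)^+,h\}$ satisfy $\|v_h\|\le\sqrt2$ and $\ell_h(v_h)=1/2$. This contradiction proves the claim.

### 3.2 Further properties and remarks

We have not tried to optimize the constant in Theorem 9. If one asks only for a local support, with no bound on $Q$, the constants of the convex theorem [4] are recovered.

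**Corollary 16** *Let $f$ be lsc, quasiconvex and bounded below. Let $\varepsilon,\lambda>0$ and $f(x_0)<\inf f+\varepsilon$. Then there are $x\in X$ and $x^*\in\partial^\nu f(x)$ with $\|x-x_0\|<\lambda$ and $\|x^*\|<\varepsilon/\lambda$.*

**Proof** Choose $0<\varepsilon'<\varepsilon$ with $f(x_0)\le\inf f+\varepsilon'$, and then $0<\lambda'<\lambda$ with $L=\varepsilon'/\lambda'<\varepsilon/\lambda$. Theorem 3 gives $z\in B_{\lambda'}(x_0)$ minimizing $f+L\|\cdot-z\|$. Apply Proposition 10 with a tolerance smaller than both $\lambda-\lambda'$ and $\varepsilon/\lambda-L$. $\square$

**Remarks**

1. Condition (R) cannot be dropped from the last assertion of Theorem 13. On $\mathbb R^2$, let $f$ equal $0$ at two distinct points and $1$ elsewhere. This function is lsc and not quasiconvex. Every point $x$ is a local minimum, and $N_f^<(x)\ne\{0\}$ because $S^<_{f(x)}$ is contained in a line. Thus $0\in\partial^qf(x)$ for all $x$, so (iii) and (iv) hold.

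2. The remaining condition of [8, Corollary 12], namely $\partial^qf=\partial f$, does not characterize quasiconvexity in general Banach spaces. Take $X=\ell^1$, $\partial=\partial^F$ and $f=-\|\cdot\|$. The norm of $\ell^1$ is nowhere Fréchet differentiable, so $\partial f$ and $\partial^qf$ are both empty everywhere. Yet $f$ is continuous and not quasiconvex. The same obstruction is noted in [5, Remark 2.1].
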